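# THE EXACT WINDOW OF VALID LOCALIZATION FOR O-MINIMAL LOSSES, AND ITS COLLAPSE FOR WEIGHT-TIED RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local learning coefficient (LLC) is measured by sampling a Gibbs distribution at inverse temperature $t$ under a Gaussian penalty of strength $\gamma_t$. For analytic losses, a recent theorem guarantees consistency when $\log t\ll\gamma_t=t^{o(1)}$, and schedules from this window have been applied to ReLU networks. We determine how far the guarantee extends. For any o-minimal structure, a schedule is asymptotically valid for all definable Lipschitz population losses if and only if $\gamma_t/\log t$ diverges more slowly than every divergent definable function. The analytic window therefore survives exactly when the exponential function is not definable. Otherwise, no definable schedule is valid.

This collapse occurs in ReLU regression with Gaussian inputs and squared loss, when misspecification and tied or frozen weights are allowed. In each dimension $d\ge6$, we construct such a network with LLC $5/2$ whose measurement tends to $d/2$ under both $\log t\log\log t$ and $(\log t)^2$. For this class, a schedule is valid exactly when $\gamma_t/\log t$ diverges more slowly than every iterated logarithm, as it does for $\gamma_t=\log t\,\log^*t$.

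## 1 INTRODUCTION

Singular learning theory (SLT) measures the complexity of a solution by the rate at which nearby low-loss volume shrinks (Watanabe, 2009). The resulting exponent, the LLC, can be estimated in large networks by sampling under a Gaussian penalty centered at the solution (Lau et al., 2025). The penalty must exclude other solutions while leaving this exponent intact.

Anonymous (2027), which we call the source paper, identifies the penalty strengths that do so for analytic population losses:

$$\gamma_t/\log t\to\infty,\qquad \log\gamma_t/\log t\to0. \tag{1}$$

It also shows that neither condition can be dropped. The remaining room for improvement lies in the class of losses. This matters because its network experiments use ReLU models, whose losses need not be analytic, with the schedules $\log t\log\log t$ and $(\log t)^2$.

The standard replacement for analyticity in deep learning is definability in an o-minimal structure. Definability allows kinks and exponentials but excludes oscillation. We show that kinks alone leave the window (1) unchanged, whereas exponentials remove every schedule given by an elementary exp-log formula. The reason is that the minimizers responsible for the LLC can form an exponentially thin cone with its tip at the target. A localizer that contracts too quickly sees only the part of the cone that is thinner than the thermal fluctuations. Gaussian input tails suffice to create such cones in a ReLU network.

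We make three contributions.

- **Exact window.** For every o-minimal structure, we characterize the schedules that are valid for all definable Lipschitz losses (Theorem 1).
- **Collapse for ReLU networks.** We determine the valid schedules for Gaussian-input ReLU regression, allowing misspecification and tied or frozen weights. In this class, both schedules above can report the complexity $d/2$ of a regular model when the LLC is $5/2$ (Theorem 5).
- **Limits of two repairs.** Infinite differentiability does not restore the window. Neither does replacing the Gaussian by another definable family of rapidly concentrating localizers (Propositions 3 and 4).

## 2 Related Work

**LLC estimation.** The estimator of Lau et al. (2025) localizes the widely applicable Bayesian information criterion (Watanabe, 2013). Cai (2026) computes its dependence on the localization radius for the loss $u^2v^2$. The strongest guarantee for growing localization strength that we know of is that of the source paper. We reuse its passage from partition ratios to the measurement, and variants of its two polynomial counterexamples. Those examples concern schedules outside (1). Our new examples concern schedules inside it.

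**Instability of real exponents.** Varchenko (1976) showed that real singularity exponents can fail to be semicontinuous in families; see Jaudon (2026) for a recent discussion. Our examples use this phenomenon in its simplest form, a sphere of zeros collapsing to a point. We make the collapse flat and show how its speed constrains the schedule.

**O-minimal geometry.** Most common architectures are definable (Kratsios et al., 2026). We use the growth dichotomy of Miller (1994), the preparation theorem of van den Dries & Speissegger (2002), and the Pfaffian closure (Speissegger, 1999). Lemma D.4 adapts the integration method that Comte et al. (2000) used for subanalytic volumes. When exponentials are present, we instead combine rejection sampling with the triangular map of Rosenblatt (1952).

In short, earlier work settles the analytic window and supplies the geometric tools. We determine how the window depends on the class of losses.

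## 3 Problem Setup

**Losses and pointwise LLC.** We place the target at the origin of $\mathcal W=[-1/2,1/2]^d$. A *loss* is a Lipschitz function $K:\mathcal W\to[0,\infty)$ with $K(0)=0$, in any dimension $d\ge1$. For the Euclidean ball $B_r$ with small radius $r$, put

$$Z_r(t)=\int_{B_r}e^{-tK}\,dw,\qquad \lambda_r=\lim_{t\to\infty}\frac{-\log Z_r(t)}{\log t},\qquad \lambda(K)=\lim_{r\downarrow0}\lambda_r .$$

For analytic $K$, this is the usual pointwise LLC. We prove that the limits exist for all definable losses and for all of our examples.

**Localized measurement.** With $q(w)=\|w\|^2/2$, define

$$Z(t,\gamma)=\int_{\mathcal W}e^{-tK-\gamma q}\,dw,\qquad \pi_{t,\gamma}(dw)=\frac{e^{-tK-\gamma q}\,dw}{Z(t,\gamma)},\qquad \Lambda(t,\gamma)=t\,\mathbb E_{\pi_{t,\gamma}}[K].$$

A *schedule* is any positive function $t\mapsto\gamma_t$, with no regularity assumed. We write $\beta_t=\gamma_t/\log t$. The schedule is *valid* for a class of losses if $\Lambda(t,\gamma_t)\to\lambda(K)$ for every $K$ in the class. Under (1), inserting a continuous positive background density changes none of the limits we prove (Appendix A).

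**Definable classes.** Let $\mathcal S$ be an o-minimal expansion of the real field. This is a collection of sets that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of the line are finite unions of points and intervals. A function is *definable* if its graph belongs to $\mathcal S$. We write $\mathcal K(\mathcal S)$ for the class of definable losses.

The structure is *polynomially bounded* if each definable function of one variable is eventually bounded by a polynomial. Examples are the semialgebraic and the globally subanalytic sets. It is *exponentially bounded* if the same holds with iterates of $\exp$ in place of polynomials. Examples are $\mathbb R_{\exp}$ and $\mathbb R_{\mathrm{an},\exp}$, obtained by adding $\exp$ to the previous two.

We write $\log_k$ and $\exp_k$ for $k$-fold iterates, and $\log^*t$ for the number of logarithms needed to bring $t$ to at most $1$.

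**Example 1 (A hidden cone).** Let $K(x,y_1,y_2)=2(|y_1|+|y_2|-e^{-1/x^2})^2$. Its zero set is a surface, and $\lambda(K)=1/2$. Take a schedule in (1) with $\gamma_t\gg(\log t)^2$. It confines $x$ to $x^2=o(1/\log t)$, where $e^{-1/x^2}\le t^{-2}$. The Gibbs distribution cannot distinguish this part of the surface from the line $y=0$, and the measurement tends to $1$. Lemma C.1 proves both values.

## 4 Valid Localization Beyond Analytic Losses

In this section, we state the exact window and two further obstructions. The proofs are in Appendices C and D.

**Theorem 1 (Exact localization window).** *Let $\mathcal S$ be an o-minimal expansion of the real field. Every $K\in\mathcal K(\mathcal S)$ has a pointwise LLC. A schedule is valid for $\mathcal K(\mathcal S)$ if and only if*

$$\beta_t\to\infty\quad\text{and}\quad \beta_t=o(h(t))\ \text{ for every definable } h \text{ with } h(t)\to\infty. \tag{2}$$

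*Under (2), we also have $Z(ct,\gamma_t)/Z(t,\gamma_t)\to c^{-\lambda(K)}$ for every $c>0$. If (2) fails, there is a counterexample of dimension at most three.*

**Remark.** The two conditions in (1) look unrelated, but (2) shows that both constrain the same quantity. The radius beyond which the penalty overcomes polynomial factors in $t$ is of order $\beta_t^{-1/2}$. This radius must tend to zero, and it must do so more slowly than any definable rate.

**Corollary 2 (Dichotomy).**

*(a) If $\mathcal S$ is polynomially bounded, the valid schedules for $\mathcal K(\mathcal S)$ are exactly those in (1).*

*(b) Otherwise $\mathcal S$ defines $\exp$, and no definable schedule is valid for $\mathcal K(\mathcal S)$.*

*(c) If $\mathcal S$ defines $\exp$ and is exponentially bounded, the valid schedules are exactly those with*

$$\gamma_t/\log t\to\infty\quad\text{and}\quad \gamma_t=o(\log t\,\log_k t)\ \text{ for every } k\ge1. \tag{3}$$

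**Remark.** Part (b) excludes every finite formula built from $t$, real constants, arithmetic operations, and the real functions $\exp$ and $\log$. The window (3) is nevertheless nonempty, since it contains $\log t\,\log^*t$.

**Smooth losses.** The kink in Example 1 is not essential.

**Proposition 3 (Smoothness does not restore the window).** *Condition (3) is necessary for validity on the $C^\infty$ losses of dimension at most four that are definable in $\mathbb R_{\exp}$. No schedule is valid for all $C^\infty$ losses of dimension at most four that have a pointwise LLC.*

**Other localizers.** For integrable weights $\rho_t\ge0$ on $\mathcal W$, define

$$\Lambda^\rho_K(t)=\frac{\int tK\,e^{-tK}\rho_t\,dw}{\int e^{-tK}\rho_t\,dw}.$$

**Proposition 4 (Changing the localizer does not restore it).** *Let $d\ge3$, and let $(t,w)\mapsto\rho_t(w)$ be definable in $\mathcal S$. Suppose that*

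*(i) $\sup_{\|w\|\ge r}\rho_t(w)=O(t^{-M})$ for all fixed $r,M>0$, and*

*(ii) $\int_{B_{1/t}}\rho_t\,dw\ge t^{-C}$ for some $C$ and all large $t$.*

*Then there are $K,K_0\in\mathcal K(\mathcal S)$ with $\lambda(K)=1/2$ and $\lambda(K_0)=(d-1)/2$ such that $\Lambda_K^\rho=(1+o(1))\Lambda_{K_0}^\rho+o(1)$. Hence the measurement is inconsistent for at least one of them.*

**Remark.** Condition (i) suppresses remote regions, and condition (ii) keeps polynomial weight near the target. The proposition covers hard balls of definable radius $r_t\to0$ with $r_t\ge1/t$. It also allows anisotropic localizers whose shape changes with $t$.

## 5 ReLU Networks

In this section, we show that the collapse needs no exponential in the architecture.

**Model class.** The input $X$ is standard Gaussian, in any dimension. The teacher $f^*$ is a fixed feedforward ReLU network. The student $f_w$ is a feedforward ReLU network in which each weight and bias is an affine function of $w\in\mathcal W$. Thus weights may be free, tied or frozen. Both networks have affine output layers, and the student need not be able to represent the teacher.

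Let $L(w)=\mathbb E\|f_w(X)-f^*(X)\|^2$. We write $\mathcal K_{\mathrm{ReLU}}$ for the class of excess losses $K=L-L(0)$ for which the origin minimizes $L$ on $\mathcal W$.

**Theorem 5 (Exact window for ReLU regression).**

*(a) A schedule is valid for $\mathcal K_{\mathrm{ReLU}}$ if and only if it satisfies (3).*

*(b) For all $k\ge1$ and $d\ge k+3$, there is a loss $K\in\mathcal K_{\mathrm{ReLU}}$ with $d$ parameters, two inputs, two hidden layers and teacher zero such that*

$$\lambda(K)=\frac k2+1,\qquad\text{but}\qquad \Lambda(t,\gamma_t)\to\frac d2$$

*along every sequence $t\to\infty$ on which (1) holds and $\gamma_t/(\log t\,\log_kt)\to\infty$.*

**Remark.** With $k=3$, one network defeats $\log t\log\log t$ and every $(\log t)^p$ with $p>1$. Its LLC is $5/2$ in every dimension $d\ge6$. Its partition ratios converge to $c^{-d/2}$, so checking that these ratios follow a power law does not expose the error.

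**Construction.** Let $n=d-k-1$ and $w=(x,y,z)\in\mathbb R^k\times\mathbb R^n\times\mathbb R$. Put

$$u_i=x_{i+1}\ \ (i<k),\qquad u_k=\|y\|_1,\qquad \zeta=(1+z)^2-1+2\|x\|^2 .$$

The student has the following $2k+2$ outputs, where $1\le i\le k$:

$$|x_iX_1-1|+|x_iX_2-1|-(1+u_i),\qquad 1+u_i,\qquad 1+z,\qquad 1+|\zeta|. \tag{4}$$

Appendix E shows that its excess loss is exactly

$$K=2\sum_{i=1}^k\big(u_i-\varphi(x_i)\big)^2+\zeta+2|\zeta|+\zeta^2,\qquad \varphi(s)=2\,\mathbb E(sX_1-1)_+ . \tag{5}$$

The Gaussian tail gives $\varphi(s)\le e^{-1/(2s^2)}$ for $|s|\le1/2$. On the zero set, each $x_{i+1}$ equals $\varphi(x_i)$. The radius $\|y\|_1$ of the cone is therefore the $k$-fold iterate of $\varphi$ at $x_1$. The minimization performs this iteration, so the depth of the network does not grow with $k$.

**Limitations and open questions.** All results concern asymptotic population measurements. They do not contradict the analytic theorem of the source paper, and they do not assess its finite-temperature experiments. We make no claim that $\log t\,\log^*t$ is useful at practical temperatures. The network (4) is misspecified and has tied and frozen weights. The sufficiency of (3) includes realizable and fully trainable networks, but we do not prove its necessity for those subclasses.

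## 6 Conclusion

For definable Lipschitz losses, the valid Gaussian schedules are determined by the growth rates that the structure can express. Polynomially bounded structures retain the whole analytic window, and all other structures admit no definable valid schedule. For Gaussian-input ReLU regression with tied weights, frozen weights and misspecification allowed, a model-agnostic guarantee remains possible. It requires $\gamma_t/\log t$ to diverge more slowly than every iterated logarithm.

## A NOTATION AND ELEMENTARY ESTIMATES

We write $\ell=\log t$ and $\log_0t=t$. The relation $A\approx_\delta B$ means $e^{-\delta}B\le A\le e^\delta B$. Constants may depend on the loss, on the definable family in question, and on a fixed ratio $c>0$.

**Polynomial lower bound.** On $B_{1/t}$, the function $tK$ is bounded, and so is $\gamma q$ when $\gamma\le t^2$. Hence

$$Z(ct,\gamma)\ge C^{-1}t^{-d}\qquad(t\ge2,\ \gamma\le t^2). \tag{6}$$

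The same bound holds for $Z_r(t)$ when $t\ge1/r$. In particular, $\lambda_r\le d$. Since $\lambda_r$ is nonincreasing in $r$, its existence for small $r$ implies the existence of $\lambda(K)$.

By (6), any contribution of size $O(t^{-d-1})$ is negligible. Under (1), this includes the region $\|w\|^2>2(d+1)/\beta_t$, whose complement shrinks to the origin. A continuous positive background density $\omega$ therefore multiplies $Z(ct,\gamma_t)$ by $\omega(0)+o(1)$.

**Ratio criterion.** Along any sequence $t\to\infty$,

$$\frac{Z(ct,\gamma_t)}{Z(t,\gamma_t)}\to c^{-\mu}\ \text{ for all } c>0\quad\Longrightarrow\quad\Lambda(t,\gamma_t)\to\mu. \tag{7}$$

As observed in the source paper, the logarithm of the ratio is convex in $c$, with derivative $-\Lambda$ at $c=1$. When convex functions converge pointwise to a differentiable function on an open interval, their derivatives converge too.

## B O-MINIMAL BACKGROUND

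We use the following published results.

**(F1) Basic tameness** (van den Dries, 1998). Sets given by first-order conditions on definable data are definable. Definable sets admit cell decompositions, and definable families of nonempty sets admit definable choice functions. A definable function on an open set is $C^1$ on a dense open definable subset. A definable function of one variable is piecewise $C^1$ and monotone. In a definable family, the number of pieces is bounded and their endpoints can be chosen definably. The same holds for the components of a definable family of subsets of the line.

**(F2) Growth dichotomy** (Miller, 1994). Either $\mathcal S$ defines $\exp$, or $\mathcal S$ is polynomially bounded. In the second case, each definable function of one variable is eventually zero or asymptotic to a nonzero multiple of a definable power function.

**(F3) Preparation** (van den Dries & Speissegger, 2002). Let $\mathcal S$ be polynomially bounded, let $f_1,\dots,f_m:\mathbb R^n\times\mathbb R\to\mathbb R$ be definable, and let $\delta>0$. There is a finite definable cover such that, on each member,

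$$f_j(x,y)=a_j(x)\,|y-\theta(x)|^{b_j}\,u_j(x,y),\qquad |u_j-1|<\delta,\qquad y\ne\theta(x).$$

Here $a_j$, $u_j$, the common center $\theta$, and the powers $s\mapsto s^{b_j}$ are definable.

**(F4) Pfaffian closure** (Speissegger, 1999). The Pfaffian closure $\mathcal P$ of the real field is o-minimal and defines $\exp$. A $C^1$ function on a connected open $\mathcal P$-definable set is $\mathcal P$-definable whenever its gradient is $C^1$ and $\mathcal P$-definable.

**(F5) Exponential bounds.** The structures $\mathbb R_{\exp}$ and $\mathbb R_{\mathrm{an},\exp}$ are o-minimal and exponentially bounded (van den Dries & Miller, 1994). The structure $\mathcal P$ is exponentially bounded (Lion et al., 2003).

## C PROOFS OF THE OBSTRUCTIONS

**A family of hidden cones.** One computation covers all of our new counterexamples. Fix $k\ge1$, $p\in\{1,2\}$, $n\ge p$ and $\nu\in\{0,1\}$. Write $w=(x,y,z)\in\mathbb R^k\times\mathbb R^n\times\mathbb R^\nu$. Let $\varphi:[-1/2,1/2]\to[0,\infty)$ be Lipschitz and vanish exactly at $0$. Put

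$$N(y)=\sum_j|y_j|^p,\qquad \xi_i=x_{i+1}-\varphi(x_i)\quad(i<k).$$

If $\nu=1$, put $\zeta=(1+z)^2-1+2\|x\|^2$ and $R(\zeta)=\zeta+2|\zeta|+\zeta^2\ge|\zeta|$. If $\nu=0$, omit $\zeta$ and $R$. Define

$$K=2\|\xi\|^2+2\big(N(y)-\varphi(x_k)\big)^2+R(\zeta),\qquad K_0=2\|\xi\|^2+2N(y)^2+R(\zeta). \tag{8}$$

**Lemma C.1 (Hidden cone).** *The loss $K$ in (8) has $\lambda(K)=k/2+\nu$. Consider a sequence $t\to\infty$ along which (1) holds, and suppose that eventually*

$$\varphi(x_k)\le t^{-2}\quad\text{on}\quad T_t=\{w\in\mathcal W: x_1^2\le2(d+1)/\beta_t,\ \|\xi\|\le t^{-1/5}\}. \tag{9}$$

*Then, along this sequence, $Z(ct,\gamma_t)/Z(t,\gamma_t)\to c^{-\mu}$ and $\Lambda(t,\gamma_t)\to\mu$, where*

$$\mu=\frac{k-1}2+\frac n{2p}+\nu.$$

*Proof.* The map $\Psi(w)=(x_1,\xi,y,\zeta)$ is triangular and bi-Lipschitz from $\mathcal W$ onto a neighborhood of $0$. Almost everywhere, its Jacobian is $1$ if $\nu=0$ and $2(1+z)\in[1,3]$ if $\nu=1$. In these coordinates, $x_k$ depends only on $(x_1,\xi)$.

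*The LLC.* By homogeneity, $N$ pushes Lebesgue measure forward to a multiple of $u^{n/p-1}du$. This density is bounded on bounded sets. Thus the $y$-integral in $Z_r(t)$ is $O(t^{-1/2})$, uniformly in the other variables. Integrating over $\xi$ and $\zeta$ gives $Z_r(t)=O(t^{-k/2-\nu})$.

For the reverse bound, take a small $x_1\ne0$, together with $\xi=0$ and $\zeta=0$. Then $\varphi(x_k)$ is positive and small, so the whole surface $N(y)=\varphi(x_k)$ above this point lies in $B_{r/2}$. For $(x_1,\xi,\zeta)$ in a small neighborhood of the point, $\varphi(x_k)$ stays away from zero, and the $y$-integral is at least $C^{-1}t^{-1/2}$. Hence $Z_r(t)\asymp t^{-k/2-\nu}$ for every small $r$.

*The measurement.* Outside $T_t$, either $\gamma_tq\ge(d+1)\ell$, or both $tK$ and $tK_0$ exceed $t^{3/5}$. By (6), this region is negligible for both losses. On $T_t$, (9) gives $t|K-K_0|=O(1/t)$. The two losses therefore have asymptotically equal values of $Z(ct,\gamma_t)$.

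The loss $K_0$ depends only on $v=(\xi,y,\zeta)$ and is at least $C^{-1}\|v\|^4$ on $\mathcal W$. We may thus restrict its integral to the product region

$$x_1^2\le2(d+1)/\beta_t,\qquad\|v\|\le t^{-1/5}.$$

This region shrinks to the origin, so the Jacobian on it is $2^\nu+o(1)$. Since $\Psi^{-1}$ is Lipschitz, replacing $v$ by $0$ in the penalty changes $\gamma_tq$ by $O(\gamma_tt^{-1/5})=o(1)$. Consequently,

$$Z(ct,\gamma_t)\sim A_t\int_{\|v\|\le t^{-1/5}}e^{-ctK_0(v)}\,dv\sim C'A_t\,(ct)^{-\mu},$$

where $A_t$ and $C'$ do not depend on $c$. The last step rescales $\xi$, $y$ and $\zeta$ by $(ct)^{-1/2}$, $(ct)^{-1/(2p)}$ and $(ct)^{-1}$, respectively. Now apply (7). □

**The analytic boundaries.** The next lemma is a variant of Proposition 4 of the source paper. We include a proof for completeness.

**Lemma C.2 (Polynomial obstructions).** *A schedule that is valid for all one-dimensional losses $w^{2m}$ with $m\ge1$ and $w^2(w-\delta)^4$ with $0<\delta<1/2$ satisfies (1).*

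*Proof.* Suppose that $\beta_t\le C$ along a sequence. Take $K=w^2(w-\delta)^4$ with $C\delta^2<1/2$. Its LLC is $1/2$. Consider $\int(tK)^je^{-tK-\gamma_tq}\,dw$ for $j=0,1$. The region $w\le\delta/2$ contributes $O(t^{-1/2})$. On the rest, substitute $w=\delta+t^{-1/4}v$. Since $\gamma_t|q(w)-q(\delta)|=O(\ell t^{-1/4}|v|)$, dominated convergence gives the contribution

$$(1+o(1))\,t^{-1/4}e^{-\gamma_t\delta^2/2}\int_{\mathbb R}(\delta^2v^4)^je^{-\delta^2v^4}\,dv.$$

This dominates $t^{-1/2}$, so $\Lambda\to1/4$ along the sequence.

Suppose next that $\gamma_t\ge t^a$ along a sequence, for some $a>0$. Take $K=w^{2m}$ with $m>1/a$. Its LLC is $1/(2m)$. The mean of $K$ is nonincreasing in $t$ at fixed $\gamma$. Hence $\Lambda\le t\,\mathbb E_{\pi_{0,\gamma_t}}[w^{2m}]=O(t\gamma_t^{-m})\to0$. □

**Lemma C.3 (Definable profiles).** *Let $r(t)>0$ be definable and tend to $0$. There is a definable Lipschitz $\varphi\ge0$, vanishing exactly at $0$, such that $\varphi(s)\le t^{-2}$ whenever $|s|\le r(t)$ and $t$ is large.*

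*Proof.* By (F1), $r$ is eventually continuous and strictly decreasing. Let $\tau$ be its inverse. Put $\varphi(0)=0$ and $\varphi(s)=\min\{s^2,\tau(|s|)^{-2}\}$ for $0<|s|\le s_0$, and extend by a constant. If $|s|\le r(t)$, then $\tau(|s|)\ge t$, which gives the bound. By (F1), $\varphi'$ has a limit as $s\downarrow0$. This limit equals $\lim\varphi(s)/s=0$, so $\varphi$ is Lipschitz when $s_0$ is small. □

**Proof of necessity in Theorem 1.** By Lemma C.2, we may assume (1). If (2) fails, then $\beta_t\ge h(t)$ along a sequence, for some definable $h\to\infty$. Apply Lemma C.3 with $r=h^{-1/4}$, and use (8) with $(k,p,n,\nu)=(1,1,2,0)$. Along the sequence, $2(d+1)/\beta_t\le r(t)^2$ eventually, so (9) holds. Lemma C.1 gives $\lambda(K)=1/2$ and $\Lambda\to1$, in dimension three. □

**Proof of Proposition 3.** Again we may assume (1). Use (8) with $(k,p,n,\nu)=(1,2,3,0)$, so that $K=2(\|y\|^2-\varphi(x))^2$. If (9) holds along a sequence, then $\Lambda\to3/4$ along it, whereas $\lambda(K)=1/2$. It remains to choose a smooth $\varphi$.

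If (3) fails, then $\beta_t/\log_jt\to\infty$ along a sequence, for some $j$. Take $\varphi(s)=1/\exp_j(s^{-2})$ with $\varphi(0)=0$. This function is smooth and definable in $\mathbb R_{\exp}$. On $T_t$ we eventually have $x^{-2}\ge2\log_jt$, and $\exp_j(2\log_jt)\ge t^2$. This gives (9) and proves the first assertion.

For an arbitrary schedule in (1), choose $t_j\uparrow\infty$ such that $r_j=\beta_{t_j}^{-1/4}$ decreases strictly. Let $\psi(s)=e^{-1/s}$ for $s>0$ and $\psi(s)=0$ otherwise. Put

$$\varphi(s)=\sum_{j\ge1}2^{-j}t_j^{-2}\,\psi(s^2-r_j^2).$$

The series converges uniformly with all its derivatives, and it vanishes exactly at $0$. For $|s|\le r_j$, only terms with index above $j$ contribute, so $\varphi(s)\le t_j^{-2}$. Thus (9) holds along $(t_j)$. □

**Proof of Proposition 4.** Put $r(t)=1/t+\sup\{\|w\|:\rho_t(w)>t^{-C-1}\}$. The set is nonempty for large $t$ by (ii). The function $r$ is definable, and it tends to zero by (i). Take $\varphi$ from Lemma C.3. For $(x,y)\in\mathbb R\times\mathbb R^{d-1}$, let

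$$K=2(\|y\|_1-\varphi(x))^2,\qquad K_0=2\|y\|_1^2.$$

Then $\lambda(K)=1/2$ by Lemma C.1, and $\lambda(K_0)=(d-1)/2$ by scaling.

By (ii), the denominators of both measurements are at least a constant times $t^{-C}$. Outside $B_{r(t)}$, each numerator and denominator receives $O(t^{-C-1})$. Inside, $|tK-tK_0|=O(1/t)$. Therefore $\Lambda_K^\rho=(1+O(1/t))\Lambda_{K_0}^\rho+O(1/t)$. □

## D PROOFS OF CONSISTENCY

We treat the two cases of (F2) separately. In neither case do we assume that $Z$ is definable.

### D.1 STRUCTURES THAT DEFINE THE EXPONENTIAL

We write $Z$ as a definable function times the acceptance probability of a definable rejection sampler. This probability is at least a constant times $(\log\ell)^{-d}$, and it changes by $O(1/\ell)$ under a fixed shift of $\ell$. It therefore cancels from partition ratios.

**Lemma D.1 (Integrable majorants).** *Let $f_a:[0,1]\to[0,1]$ be a definable family. There is a definable family $H_{a,M}:[0,1]\to(0,1]$, indexed also by $M\ge2$, such that $H_{a,M}\ge f_a$, the function $(a,M,y)\mapsto\int_0^yH_{a,M}$ is definable, and*

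$$\int_0^1H_{a,M}\le C\log M\Big(\int_0^1f_a+e^{-M}\Big).$$

*The constant $C$ is independent of $a$ and $M$.*

*Proof.* Write $f=f_a$ and $I=\int_0^1f$. By (F1), each subdivision below has boundedly many pieces, with definable endpoints.

Split $(0,1)$ into intervals on which $f$ is monotone. On one such interval, let $s$ be the distance to the endpoint near which $f$ is largest. Monotonicity gives $sf\le I$. Set $s=e^{-u}$ and $\tilde f(u)=sf$. Then $\tilde f\le I$ and $\int\tilde f\,du\le I$.

The part with $s>e^{-M}$ corresponds to a subinterval of $0<u<M$. Split it into intervals $J$ on which $\tilde f$ is monotone. Let $v$ be the distance from $u$ to the endpoint of $J$ near which $\tilde f$ is largest. Monotonicity now gives $v\tilde f\le I$. Hence the definable quantity $m_J=\sup_J(1+v)\tilde f$ is at most $2I$.

On the original interval corresponding to $J$, define

$$H^0=\frac{m_J}{s(1+v)}\ge f.$$

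It has the antiderivative $\pm m_J\log(1+v)$, and its integral is at most $2I\log(1+M)$. Put $H^0=1$ where $s\le e^{-M}$ and at all endpoints. Finally, let $H=\min\{1,H^0+e^{-M}\}$. After one more subdivision, $H$ has an explicit definable antiderivative on each piece. Summing over the pieces gives the bound. □

**Lemma D.2 (Definable rejection sampler).** *Let $f_a:[0,1]^d\to[0,1]$ be a definable family. There are a definable function $g(a,M)>0$ and a definable family of sets $E_{a,M}\subset[0,1]^{d+1}$, for $M\ge2$, such that*

$$\int f_a=g(a,M)\operatorname{vol}(E_{a,M}),\qquad g(a,M)\le C(\log M)^d\Big(\int f_a+e^{-M}\Big).$$

*Proof.* Put $f^{(d)}=f_a$. For $j=d,\dots,1$, let $H_j$ be the majorant of $f^{(j)}$ in the variable $w_j$, treating the other variables as parameters, and put $f^{(j-1)}=\int_0^1H_j\,dw_j$. Each $f^{(j-1)}$ is definable with values in $(0,1]$. Set $g=f^{(0)}$. Applying Lemma D.1 $d$ times gives the bound on $g$.

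The product $\rho=\prod_jH_j/f^{(j-1)}$ is a positive probability density, and

$$g\rho=H_d\prod_{j<d}\frac{H_j}{f^{(j)}}\ge f_a.$$

Its conditional distribution functions are $T_j(w)=\big(\int_0^{w_j}H_j\big)/f^{(j-1)}$. Each is continuous and strictly increasing in $w_j$, from $0$ to $1$. They form a definable bijection $T$ of the cube that carries $\rho\,dw$ to Lebesgue measure. Take

$$E_{a,M}=\{(T(w),v):0\le v\le f_a(w)/(g\rho(w))\}.$$

Its volume is $g^{-1}\int f_a$. □

Below, cubes are closed and axis-parallel. Part (a) of the next lemma is a standard type of estimate (see Yomdin & Comte, 2004).

**Lemma D.3 (Bounded definable families move slowly).**

*(a) In a definable family of subsets of $[0,1]^D$, each member that contains no cube of side $\varepsilon$ has volume at most $C\varepsilon$, where $C$ depends only on the family.*

*(b) Let $(E_\ell)$ be a definable one-parameter family of subsets of $[0,1]^D$, and fix $s\in\mathbb R$. For all large $\ell$, neither $E_\ell\setminus E_{\ell+s}$ nor $E_{\ell+s}\setminus E_\ell$ contains a cube of side $1/\ell$.*

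*Proof.* (a) Starting from a member $A_0$, put $A_j=\{x:x+[0,\varepsilon]e_j\subset A_{j-1}\}$. By (F1), each line in direction $e_j$ meets $A_{j-1}$ in boundedly many components. Each component loses length at most $\varepsilon$, so $\operatorname{vol}(A_{j-1}\setminus A_j)\le C\varepsilon$. The hypothesis says that $A_D$ is empty.

(b) If the claim fails, o-minimality shows that one fixed difference contains such a cube $Q_\ell$ for all large $\ell$. Choose its center $m(\ell)$ definably. Each coordinate of $\ell m'(\ell)$ has a limit in $[-\infty,\infty]$, and this limit is zero because $m$ is bounded. Thus $m(\ell+s)-m(\ell)=o(1/\ell)$, and $Q_\ell$ meets $Q_{\ell+s}$ for large $\ell$. But one of these two cubes lies in $E_{\ell+s}$ and the other is disjoint from it, a contradiction. □

**Proof of sufficiency in Theorem 1 when $\mathcal S$ defines $\exp$.** We apply Lemma D.2 on the translated cube $\mathcal W$, always with $M=(d+1)\ell$.

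*Existence of the LLC.* For the integrand $\mathbf 1_{B_r}e^{-tK}$, the lemma and (6) give $Z_r\le g\le C(\log\ell)^dZ_r$ for large $t$. The bounded definable function $-(\log g)/\ell$ has a limit. Hence $\lambda_r$ exists, and so does $\lambda=\lambda(K)$.

*Fixed $\beta$.* Put $F(\ell,\beta)=-\log Z(e^\ell,\beta\ell)$ for $\beta\ge1$ and $\ell\ge\max\{\beta,2\}$. Lemma D.2 and (6) give a definable function $G$ and a definable family $E_{\ell,\beta}$ such that, uniformly on this range,

$$F=G-\log\operatorname{vol}(E_{\ell,\beta}),\qquad C^{-1}(\log\ell)^{-d}\le\operatorname{vol}(E_{\ell,\beta})\le1. \tag{10}$$

Therefore $\chi(\beta)=\lim_\ell G/\ell=\lim_\ell F/\ell$ exists in $[0,d]$ and is definable. The definable derivative $\partial_\ell G$ also has a limit, which must equal $\chi(\beta)$.

For each small $r$,

$$t^{-\beta r^2/2}Z_r(t)\le Z(t,\beta\ell)\le Z_r(t)+t^{-\beta r^2/2}.$$

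Hence $\min\{\lambda_r,\beta r^2/2\}\le\chi(\beta)\le\lambda_r+\beta r^2/2$. Letting $r\downarrow0$ in the upper bound gives $\chi(\beta)\le\lambda$. Letting $\beta\to\infty$ and then $r\downarrow0$ in the lower bound gives

$$\chi(\beta)\to\lambda\qquad(\beta\to\infty). \tag{11}$$

*Slowly growing $\beta$.* Fix $s\in\mathbb R$ and $\delta>0$. For each $\beta\ge1$, the following hold for all large $\ell$:

1. $|G(\ell,\beta)/\ell-\chi(\beta)|\le\delta$;
2. $|G(\ell+s,\beta)-G(\ell,\beta)-s\chi(\beta)|\le\delta$;
3. neither set difference of $E_{\ell,\beta}$ and $E_{\ell+s,\beta}$ contains a cube of side $1/\ell$.

These are first-order conditions. They therefore hold for all $\ell>\ell_0(\beta)$, for some definable $\ell_0(\beta)\ge\beta+|s|+2$. By (F1), $\ell_0$ is eventually continuous and strictly increasing. Applying (2) to $h(t)=\ell_0^{-1}(\log t)$ shows that the three conditions hold at both $\beta_t$ and $\beta_t/2$ for large $t$.

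By the third condition, Lemma D.3(a) and (10),

$$\frac{\operatorname{vol}(E_{\ell+s,\beta_t})}{\operatorname{vol}(E_{\ell,\beta_t})}=1+O\Big(\frac{(\log\ell)^d}{\ell}\Big).$$

Combine this with the first two conditions, (10) and (11). Since $\delta$ is arbitrary,

$$F(\ell+s,\beta_t)-F(\ell,\beta_t)\to s\lambda,\qquad F(\ell,\beta_t)-F(\ell,\beta_t/2)=o(\ell). \tag{12}$$

*Holding $\gamma$ fixed.* Under $\pi_{t,\gamma_t}$, let $U=tK$ and $Y=\beta_tq$. Jensen's inequality and (12) give

$$\tfrac\ell2\,\mathbb EY\le\log\mathbb Ee^{\ell Y/2}=F(\ell,\beta_t)-F(\ell,\beta_t/2)=o(\ell).$$

Thus $\mathbb EY\to0$. The first limit in (12) says that

$$\mathbb E\exp\big(-(e^s-1)U-sY\big)\to e^{-s\lambda}.$$

For $s>0$, deleting $sY$ changes this expectation by at most $s\,\mathbb EY$. Hence $\mathbb Ee^{-(c-1)U}\to c^{-\lambda}$ for all $c>1$. It follows that $U$ converges in law to the Gamma distribution with shape $\lambda$, read as a point mass at zero if $\lambda=0$.

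For $s<0$, deleting $sY$ can only decrease the expectation. Hence $\mathbb Ee^{\theta U}$ stays bounded for every $\theta<1$. Uniform integrability extends the convergence to $0<c<1$. Since $\mathbb Ee^{-(c-1)U}=Z(ct,\gamma_t)/Z(t,\gamma_t)$, (7) completes the proof. □

### D.2 POLYNOMIALLY BOUNDED STRUCTURES

Here the Gaussian weight is not definable, so we work with sublevel volumes. A *log-sum* is a finite sum of terms $f\prod_{j=1}^m\log g_j$, where $m\ge0$ and the functions $f\ge0$ and $g_j\ge e$ are definable. A function that is a log-sum on each part of a finite definable partition is itself a log-sum.

**Lemma D.4 (Approximation by log-sums).** *Let $E_x\subset[0,1]^d$ be a definable family. For every $\delta>0$, there is a log-sum $P$ with $\operatorname{vol}(E_x)\approx_\delta P(x)$ for all $x$.*

*Proof.* The indicator of the family is a log-sum, and all its partial integrals are bounded. By Fubini's theorem and induction, it suffices to approximate $\int_0^1f\prod_j\log g_j\,dy$, for one bounded term, to arbitrary relative accuracy.

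Apply (F3) to $f$ and the $g_j$, and refine the cover to a cell decomposition. Discard cells whose fibers are points. On a remaining cell, $z=|y-\theta(x)|$ ranges over a bounded interval $(\alpha(x),\alpha'(x))$, and

$$f\approx_\delta a(x)z^{\kappa-1},\qquad \log g_j\approx_\delta L_j(z):=\log\big(a_j(x)z^{b_j}\big)\ge1.$$

Here $g_j\ge e$ turns an additive error in the logarithm into a relative one, and we have slightly enlarged $a_j$ to get $L_j\ge1$. Discard the set where $a(x)=0$.

Fix a large $M$. Cut the cell along finitely many level sets of the functions $a_jz^{b_j}$, so that each $L_j$ is either at least $M$ or within a factor $e^\delta$ of a constant. The fibers remain intervals, and the exponents do not change. Absorb the nearly constant factors into $a$. It remains to approximate the finite integral

$$I=\int_\alpha^{\alpha'}z^{\kappa-1}\prod_jL_j(z)\,dz,\qquad L_j\ge M.$$

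Suppose that $\kappa\ne0$. Let $z_0$ be the endpoint at which $z^\kappa$ is largest. It is positive because $I$ is finite. Under the probability measure proportional to $z^{\kappa-1}dz$, the variable $D=|\log(z/z_0)|$ is exponential with rate $|\kappa|$, conditioned to lie below some bound. Its moments are therefore bounded independently of $x$ and $M$. Since $|L_j(z)/L_j(z_0)-1|\le|b_j|D/M$,

$$I=\big(1+O(1/M)\big)\,\frac{|\alpha'^{\,\kappa}-\alpha^\kappa|}{|\kappa|}\prod_jL_j(z_0).$$

The main term is a log-sum.

Suppose that $\kappa=0$. Then $\alpha>0$, and

$$I=\log\frac{\alpha'}{\alpha}\int_0^1\prod_j\big((1-\tau)L_j(\alpha)+\tau L_j(\alpha')\big)\,d\tau.$$

Expanding the product shows that the last integral is a log-sum. The prefactor is an allowed logarithm where $\alpha'/\alpha\ge e$. Elsewhere, approximate the positive continuous function $(\log u)/(u-1)$ uniformly on $[1,e]$ by a polynomial. □

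**Proof of sufficiency in Theorem 1 when $\mathcal S$ is polynomially bounded.** Condition (2) implies (1), because positive rational powers are definable. Put

$$V(r,\varepsilon)=\operatorname{vol}\{w\in\mathcal W:\|w\|\le r,\ K(w)\le\varepsilon\}.$$

We first show that $\lambda=\lambda(K)$ exists and that, for every $c>0$,

$$\frac{V(r,c\varepsilon)}{V(r,\varepsilon)}\to c^{\lambda}\qquad\text{as}\quad r\to0,\quad\varepsilon\to0,\quad\frac{\log r}{\log\varepsilon}\to0. \tag{13}$$

*Definable functions of $(r,\varepsilon)$.* Let $f\ge0$ be definable, and fix $\delta>0$. Prepare $f$ in the variable $\varepsilon$ using (F3). By cell decomposition and polynomial boundedness, one member of the cover contains a region

$$\Omega=\{0<r<r_0,\ 0<\varepsilon<r^M\}.$$

By (F2), the coefficient and the center $\theta(r)$ are each zero or asymptotic to a monomial as $r\downarrow0$. If the center is nonzero, enlarging $M$ makes $|\varepsilon-\theta(r)|\sim|\theta(r)|$ uniformly. After shrinking $\Omega$, either $f=0$ on $\Omega$ or $f\approx_\delta Cr^b\varepsilon^a$ on $\Omega$. The exponent $a$ is determined by letting $\varepsilon\to0$ at fixed small $r$, so it does not depend on $\delta$.

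Points in the regime of (13) eventually lie in every such region. In the nonzero case, we obtain

$$f=\varepsilon^{a+o(1)},\qquad f(r,c\varepsilon)/f(r,\varepsilon)\to c^a.$$

For a definable $g\ge e$, either its exponent is zero or $g\to\infty$. In both cases, $\log g(r,c\varepsilon)/\log g(r,\varepsilon)\to1$ and $1\le\log g=O(\log(1/\varepsilon))$.

*Sublevel volumes.* Take a log-sum $P$ with $V\approx_\delta P$ from Lemma D.4, and a common region $\Omega$ for all its factors. Since $V>0$, some term is nonzero on $\Omega$. Let $a_*$ be the least $\varepsilon$-exponent among the definable coefficients of these terms. Terms with larger exponents are negligible, so $P(r,c\varepsilon)/P(r,\varepsilon)\to c^{a_*}$ in the regime of (13).

For fixed small $r$, we also have $V(r,\varepsilon)=\varepsilon^{a_*+o(1)}$. Moreover,

$$e^{-1}V(r,1/t)\le Z_r(t)\le V\big(r,(d+1)\ell/t\big)+t^{-d-1}.$$

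By (6), $\lambda_r$ exists and equals $a_*$. Thus $a_*=\lambda$ for every $\delta$, and letting $\delta\downarrow0$ proves (13).

*Gaussian localization.* For independent standard exponential variables $U$ and $U'$,

$$Z(ct,\gamma_t)=\mathbb E\,V\big(\sqrt{2U'/\gamma_t},\,U/(ct)\big).$$

The event $\max\{U,U'\}>(d+1)\ell$ contributes at most $2t^{-d-1}$. Since $V$ is nondecreasing in both arguments, each of the events $U<1/\ell$ and $U'<1/\ell$ contributes a fraction at most $1/\ell$. On the remaining event,

$$\frac{2}{\ell\gamma_t}\le r^2\le\frac{2(d+1)}{\beta_t},\qquad\varepsilon=t^{-1+o(1)}.$$

By (1), the limit (13) applies uniformly there. Hence $Z(ct,\gamma_t)/Z(t,\gamma_t)\to c^{-\lambda}$, and (7) completes the proof. □

**Proof of Corollary 2.** In a polynomially bounded structure, (F2) shows that each definable $h\to\infty$ is asymptotic to a multiple of a positive power. Positive rational powers are definable, so (2) is equivalent to (1). This proves (a).

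Otherwise $\exp$ is definable by (F2). A definable schedule then has definable $\beta_t$. If $\beta_t\to\infty$, the choice $h(t)=\beta_t$ violates (2). This proves (b).

In case (c), each $\log_k$ is definable, so (2) implies (3). Conversely, the inverse of a definable $h\to\infty$ is eventually bounded by some $\exp_k$. Hence $h\ge\log_k$ eventually, and (3) implies (2). □

## E PROOFS FOR RELU NETWORKS

**Definability.** We differentiate Gaussian integrals to lower their dimension, an idea familiar from Plackett (1954).

**Lemma E.1 (ReLU population losses).** *We have $\mathcal K_{\mathrm{ReLU}}\subset\mathcal K(\mathcal P)$.*

*Proof.* Induction over layers gives, for $w,w'\in\mathcal W$,

$$\|f_w(X)\|\le C(1+\|X\|),\qquad\|f_w(X)-f_{w'}(X)\|\le C(1+\|X\|)\|w-w'\|.$$

Thus $L$ is Lipschitz.

Fix an activation pattern of the student and the teacher. The inputs with this pattern are described by strict and nonstrict affine inequalities, whose coefficients are polynomial in $w$. On this set, the squared error is polynomial in the input and in $w$. An inequality with zero normal vector is a semialgebraic condition on $w$. For the other inequalities, strictness does not affect the integral. It therefore suffices to prove that

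$$I_\alpha(A,b)=\int_{\{x\in\mathbb R^m:\,Ax\le b\}}x^\alpha e^{-\|x\|^2/2}\,dx$$

is $\mathcal P$-definable for every multi-index $\alpha$.

We use induction on $m$. The case $m=0$ is semialgebraic. As above, we may assume that all rows $a_i$ of $A$ are nonzero. On this parameter set, $I_\alpha$ is continuous by dominated convergence. On the dense open subset where the bounding hyperplanes are distinct, it is $C^1$, with

$$\frac{\partial I_\alpha}{\partial b_i}=\frac1{\|a_i\|}\int_{F_i}x^\alpha e^{-\|x\|^2/2}\,dS,\qquad\frac{\partial I_\alpha}{\partial a_{ij}}=-\frac1{\|a_i\|}\int_{F_i}x_jx^\alpha e^{-\|x\|^2/2}\,dS.$$

Here $F_i=\{x:Ax\le b,\ a_i\cdot x=b_i\}$, and $dS$ is surface measure.

Parametrize the $i$th hyperplane by $x=x_0+Qu$, where $x_0=b_ia_i/\|a_i\|^2$ and $Q$ is a semialgebraically chosen orthonormal basis of $a_i^\perp$. Then $\|x\|^2=\|x_0\|^2+\|u\|^2$. Each facet integral is thus a definable combination of integrals of the same form in dimension $m-1$. By induction, the gradient of $I_\alpha$ is definable.

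By (F1), the gradient is $C^1$ on a dense open definable set, which has finitely many components. By (F4), $I_\alpha$ is definable on each component. Its continuous extension is definable as well. □

**Proof of Theorem 5(b).** We first realize (4). Let $\sigma(s)=s_+$. The first hidden layer consists of the units

$$\sigma(\pm(x_iX_j-1)),\qquad\sigma(\pm x_i),\qquad\sigma(\pm y_j),\qquad\sigma(\pm z).$$

Fixed linear combinations of these units give $|x_iX_j-1|$, $x_i$, $|y_j|$ and $z$. The identity $\zeta=(2+z)\cdot z+\sum_i(2x_i)\cdot x_i$ expresses $\zeta$ as a combination of them with weights affine in $w$. The second hidden layer computes $\sigma(\pm\zeta)$ and copies the first layer. A fixed affine output layer then gives (4).

Next we compute the loss. Since $|a|=2a_+-a$,

$$\mathbb E|sX_1-1|=1+\varphi(s),\qquad\mathbb E|sX_1-1|^2=1+s^2.$$

By independence of $X_1$ and $X_2$, the two outputs with index $i$ contribute

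$$2(1+x_i^2)+2(1+\varphi(x_i))^2-4(1+\varphi(x_i))(1+u_i)+2(1+u_i)^2=2+2x_i^2+2(u_i-\varphi(x_i))^2.$$

Sum over $i$ and add $(1+z)^2+(1+|\zeta|)^2$. Since $2\|x\|^2+(1+z)^2=1+\zeta$, we obtain $L=2k+2+K$, with $K$ as in (5). We have $K\ge0$ and $K(0)=0$, so the origin is a global minimizer.

The function $\varphi$ is Lipschitz and vanishes exactly at $0$. Thus (5) is the case $p=\nu=1$ of (8). In Lemma C.1, this case has $\lambda(K)=k/2+1$ and $\mu=(k+n+1)/2=d/2$.

It remains to check (9). For $0<|s|\le1/2$,

$$\varphi(s)\le2|s|\,\mathbb E\big[X_1\mathbf 1\{X_1>1/|s|\}\big]=\frac{2|s|}{\sqrt{2\pi}}\,e^{-1/(2s^2)}\le e^{-1/(2s^2)}.$$

The estimates below are uniform on $T_t$, along the given sequence. Since $\beta_t/\log_kt\to\infty$, we have $x_1^2=o(1/\log_kt)$. If $x_i^2=o(1/\log_jt)$, then eventually

$$\varphi(x_i)\le e^{-2\log_jt}=(\log_{j-1}t)^{-2}. \tag{14}$$

For $i<k$ and $j\ge2$, it follows that $|x_{i+1}|\le(\log_{j-1}t)^{-2}+t^{-1/5}$. Hence $x_{i+1}^2=o(1/\log_{j-1}t)$. After $k-1$ steps, $x_k^2=o(1/\log t)$. Now (14) with $j=1$ gives $\varphi(x_k)\le t^{-2}$, which is (9). □

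**Proof of Theorem 5(a).** Sufficiency follows from Lemma E.1, (F5) and Corollary 2(c).

For necessity, note that the losses in Lemma C.2 belong to $\mathcal K_{\mathrm{ReLU}}$. Indeed, $\sigma(s)-\sigma(-s)=s$, so a chain of layers with weights $w$ and $w-\delta$ outputs $w^m$ or $w(w-\delta)^2$, and we take the zero teacher. A valid schedule therefore satisfies (1).

If the schedule violates (3), then $\beta_t\ge C^{-1}\log_jt$ along a sequence, for some $j$. Along that sequence, $\beta_t/\log_{j+1}t\to\infty$. Part (b), with $k=j+1$ and $d=k+3$, gives a loss whose measurement tends to $\lambda(K)+1/2$ along the sequence. This contradicts validity. □
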